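# Trend Estimator Variances and Monotonicity in Sample Size under Infill Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a fixed interval, moving from $n$ to $n+1$ equally spaced observations relocates every interior sampling point. The larger design does not contain the smaller one, so under correlated errors it can be less informative. We prove that this never happens for a straight-line trend when the error covariance is completely monotone, that is, an arbitrary mixture of Ornstein-Uhlenbeck covariances with or without measurement error. The covariance matrix of the best linear unbiased estimator decreases in the Loewner order at every sample size. The mean squared error of the best linear forecast at any time outside the interval is also nonincreasing. The estimation result fails for a merely convex covariance, and it fails for polynomial trends of every degree above one.

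## 1. INTRODUCTION

Functional and spatial data are usually recorded over a bounded window, so a larger sample is also a denser one. This is the setting of infill asymptotics (Cressie 1993; Stein 1999). Natoli et al. (2024) studied simple linear regression in this setting, with Ornstein-Uhlenbeck (OU) errors and equally spaced observations. They derived the exact estimator variances and their positive limits. From their tables, they also concluded that these variances fall as the sample size grows, and they suggested stopping once the gain becomes small.

That the variances fall at all is not automatic. The designs with $n$ and $n+1$ points share only their endpoints, so the usual argument that extra data can be ignored does not apply. For the sample mean, a denser design can increase the variance (Smit 1961; Morris and Ebey 1984). We ask when the *best* linear unbiased estimator (BLUE) is protected from this effect.

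The exact results we know of rely on the tridiagonal inverse covariance matrix of a single OU process. For a constant mean, the equally spaced design is then optimal (Kiseľák and Stehlík 2008), and its information has a closed form that increases with $n$ (see Baran and Stehlík 2015). Design theory for broader covariance classes, such as that of Sacks and Ylvisaker (1966), is asymptotic and does not compare consecutive sample sizes. The work closest to our method is Schied and Strehle (2018). In continuous time and for mixtures of exponential kernels, they showed that the optimal weighting for a constant mean is a nonnegative combination of symmetric exponentials with interlacing rates.

We prove monotonicity at every $n$ and for every mixture of OU covariances, for both estimation and forecasting. Section 2 sets out the model. Section 3 proves the key inequality, a sign rule for how a single OU inner product changes with $n$. Section 4 transfers this rule to mixtures. Section 5 gives the main theorems and counterexamples outside their hypotheses, and Section 6 concludes.

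## 2. BACKGROUND

Consider the model

$$Y(t)=\beta_0+\beta_1t+\varepsilon(t),\qquad E[\varepsilon(t)]=0,\qquad Cov(\varepsilon(s),\varepsilon(t))=K(|s-t|),\tag{1}$$

with $K$ known. We observe $Y$ at the $n=m+1$ points of $D_m=\{0,\frac1m,\dots,1\}$. The intercept only model sets $\beta_1=0$, and the slope only model sets $\beta_0=0$.

Definition – *The covariance $K$ is completely monotone if*

$$K(d)=\int_{[0,\infty]}e^{-\lambda d}\,W(d\lambda)$$

*for a finite positive measure $W$ with $W((0,\infty])>0$. For $\lambda=\infty$, the integrand is $1$ at $d=0$ and $0$ elsewhere.*

Mass at $\lambda=\infty$ represents uncorrelated measurement error. The class includes the Matérn covariances with smoothness at most $1/2$, as well as $\exp(-\lambda d^{\,a})$ and $(1+d^{\,a})^{-b}$ for $0<a\le1$ and $b>0$. Its covariance matrices at distinct points are positive definite.

Let $\Sigma$ be the covariance matrix on $D_m$. We identify a function with its vector of values on $D_m$ and write

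$$\langle f,g\rangle_m=f'\Sigma^{-1}g,\qquad \|f\|_m^2=\langle f,f\rangle_m.$$

When $K(d)=e^{-\lambda d}$, we write $\Sigma_\lambda$ and $\langle f,g\rangle_{\lambda,m}$.

Call $f$ *even* if $f(1-t)=f(t)$ and *odd* if $f(1-t)=-f(t)$. Since $\Sigma$ commutes with the reflection $t\mapsto1-t$, functions of opposite parity are orthogonal. Put $E_n=\|1\|_m^2$ and $O_n=\|1-2t\|_m^2$. The BLUE has variance $1/E_n$ in the intercept only model and $4/(E_n+O_n)$ in the slope only model. In the full model its covariance matrix is

$$V_n=\frac1{E_n}\begin{bmatrix}1&0\\0&0\end{bmatrix}+\frac1{O_n}\begin{bmatrix}1&-2\\-2&4\end{bmatrix}.\tag{2}$$

On $D_1$ and on $D_2$, every odd vector is an eigenvector of $\Sigma$ with eigenvalue $K(0)-K(1)$. Hence

$$\|f\|_1=\|f\|_2\quad\text{for every odd }f.\tag{3}$$

Table 1 shows that the answer to our question depends on $K$. Both covariances in it are nonnegative, nonincreasing and convex, but only the first gives a monotone variance.

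**Table 1.** Variance of the BLUE in the intercept only model.

| Sample size ($n$) | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $K(d)=e^{-5d}$ | 0.5034 | 0.3708 | 0.3282 | 0.3107 | 0.3021 | 0.2972 |
| $K(d)=\max(0,1-2d)$ | 0.5000 | 0.3333 | 0.3667 | 0.3333 | 0.3526 | 0.3333 |

## 3. ORNSTEIN-UHLENBECK ERROR MODEL

Fix a parity throughout Sections 3 and 4. Call an integer $m$ *admissible* if $m\ge1$ in the even case, or $m\ge2$ in the odd case. For a rate $\mu\in(0,\infty)$, define

$$\text{even: }\ u_\mu(t)=\frac{\cosh\mu(\frac12-t)}{\cosh(\mu/2)},\quad y_\mu=\tanh\frac\mu2;\qquad\quad \text{odd: }\ u_\mu(t)=\frac{\sinh\mu(\frac12-t)}{\sinh(\mu/2)},\quad y_\mu=\coth\frac\mu2.$$

These do not depend on $m$, and $u_\mu(0)=1$. The grid enters through

$$\tau_\mu=\tanh\frac{\mu}{2m},\qquad x_\mu=\tau_\mu^2,\qquad \varphi_\mu=\tau_\mu y_\mu.$$

At the rates $0$ and $\infty$ we take pointwise limits. In particular, $u_0=1$ and $\varphi_0=0$ in the even case, while $u_0=1-2t$ and $\varphi_0=1/m$ in the odd case.

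With $f_i=f(i/m)$, let

$$A(f,g)=\frac14\sum_{i=1}^m(f_i+f_{i-1})(g_i+g_{i-1}),\qquad B(f,g)=\frac14\sum_{i=1}^m(f_i-f_{i-1})(g_i-g_{i-1}).$$

For $\lambda\in(0,\infty]$, put $\rho=e^{-\lambda/m}$, so that $\tau_\lambda=(1-\rho)/(1+\rho)$. The matrix $(1-\rho^2)\Sigma_\lambda^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and adjacent entries $-\rho$. Comparing coefficients gives

$$\langle f,g\rangle_{\lambda,m}=\tau_\lambda A(f,g)+\tau_\lambda^{-1}B(f,g)+\tfrac12(f_0g_0+f_mg_m).$$

For every $g$ of the chosen parity, we also have

$$B(u_\mu,g)+x_\mu A(u_\mu,g)=\varphi_\mu\, g(0).\tag{4}$$

To check this, put $h=1/m$ and note that $(1-x_\mu)\cosh\mu h=1+x_\mu$ and $(1-x_\mu)\sinh\mu h=2\tau_\mu$. At an interior grid point $t$, the coefficient of $g(t)$ on the left of (4) is

$$\tfrac12u_\mu(t)\,[(1+x_\mu)-(1-x_\mu)\cosh\mu h]=0.$$

Since $u_\mu(h)=\cosh\mu h-y_\mu\sinh\mu h$, the coefficient of $g(0)$ is

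$$\tfrac14[(1+x_\mu)-(1-x_\mu)u_\mu(h)]=\tfrac12\varphi_\mu.$$

The other endpoint contributes equally by parity, and the rates $0$ and $\infty$ follow by continuity.

Eliminating $B$ by means of (4) gives

$$\langle u_\mu,g\rangle_{\lambda,m}=\frac{(x_\lambda-x_\mu)A(u_\mu,g)+(\tau_\lambda+\varphi_\mu)g(0)}{\tau_\lambda}.\tag{5}$$

In particular,

$$\langle u_\lambda,g\rangle_{\lambda,m}=(1+y_\lambda)\,g(0),\tag{6}$$

which does not depend on $m$. For other rates, the direction of change depends only on which side of $\lambda$ they lie.

**Lemma 1:** Let $m$ be admissible, $\lambda\in(0,\infty]$ and $\mu,\nu\in[0,\infty)$. Then

$$\operatorname{sgn}(\lambda-\mu)\operatorname{sgn}(\lambda-\nu)\,\big[\langle u_\mu,u_\nu\rangle_{\lambda,m+1}-\langle u_\mu,u_\nu\rangle_{\lambda,m}\big]\ge0,$$

with strict inequality when $\mu=\nu=0$.

**Proof:** We first compute a derivative in $m$ and then find its sign.

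Suppose that $\mu$ and $\nu$ are positive and distinct. Applying (4) in both orders gives $A(u_\mu,u_\nu)=(\varphi_\mu-\varphi_\nu)/(x_\mu-x_\nu)$. By (5), the inner product equals

$$N(m)=1+y_\mu P_{\mu\nu}+y_\nu P_{\nu\mu},\qquad P_{\mu\nu}=\frac{\tau_\mu(x_\lambda-x_\nu)}{\tau_\lambda(x_\mu-x_\nu)}.$$

This expression is defined for every real $m>0$.

For $v\in(0,1)$ and each of the three rates, put $q=1-v^2x$. Since $\int_0^1\tau q^{-1}dv=\operatorname{artanh}\tau$, each $\tau$ satisfies

$$m\frac{d\tau}{dm}=-(1-x)\operatorname{artanh}\tau=-\tau+\int_0^1\frac{1-v^2}{v^2}\Big(\frac\tau q-\tau\Big)dv.$$

For $\lambda=\infty$, the first and last expressions are both zero.

The function $P_{\mu\nu}$ is homogeneous of degree zero in $(\tau_\lambda,\tau_\mu,\tau_\nu)$, so the terms $-\tau$ contribute nothing in the chain rule. Therefore

$$m\frac{dP_{\mu\nu}}{dm}=\int_0^1\frac{1-v^2}{v^2}\,\mathcal DP_{\mu\nu}\,dv,\qquad \mathcal D=\frac{\tau_\lambda}{q_\lambda}\frac{\partial}{\partial\tau_\lambda}+\frac{\tau_\mu}{q_\mu}\frac{\partial}{\partial\tau_\mu}+\frac{\tau_\nu}{q_\nu}\frac{\partial}{\partial\tau_\nu}.$$

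Now $\mathcal D(x_\lambda-x_\nu)=2(x_\lambda-x_\nu)/(q_\lambda q_\nu)$, and likewise for $x_\mu-x_\nu$. Hence

$$\mathcal DP_{\mu\nu}=P_{\mu\nu}\Big(\frac1{q_\lambda}-\frac1{q_\mu}\Big)\Big(\frac2{q_\nu}-1\Big)=P_{\mu\nu}\,\frac{v^2(x_\lambda-x_\mu)(1+v^2x_\nu)}{q_\lambda q_\mu q_\nu}.$$

Adding the two terms of $N$ yields

$$m\frac{dN}{dm}=\frac{(x_\lambda-x_\mu)(x_\lambda-x_\nu)}{\tau_\lambda}\int_0^1\frac{(1-v^2)\,G}{q_\lambda q_\mu q_\nu}\,dv,\qquad G=\frac{(1+v^2x_\nu)\varphi_\mu-(1+v^2x_\mu)\varphi_\nu}{x_\mu-x_\nu}.\tag{7}$$

Both $x_\mu$ and $\varphi_\mu$ are smooth functions of $(\mu^2,m)$ for $\mu\ge0$, and $\partial x_\mu/\partial(\mu^2)>0$. Thus $N$ and $G$ extend smoothly to equal or zero rates. Since $(1-v^2)/q_\lambda\le1$, identity (7) extends to those rates as well.

For the sign, note that $x_\lambda-x_\mu$ has the sign of $\lambda-\mu$ for every $m$. It remains to show that $G\ge0$, which holds if $\varphi_\mu/(1+v^2x_\mu)$ is nondecreasing in $\mu$. We have

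$$\frac{\varphi_\mu}{1+v^2x_\mu}=\frac{y_\mu\tanh(\mu/m)}{2}\cdot\frac{1+x_\mu}{1+v^2x_\mu}.$$

The second factor is nondecreasing, and in the even case so is the first. In the odd case the first factor is $\tanh(\mu/m)/(2\tanh(\mu/2))$. This is nondecreasing for real $m\ge2$, because $d\log\tanh z/d\log z=2z/\sinh 2z$ decreases in $z$.

Finally, at $\mu=\nu=0$, expanding $\varphi$ to first order in $x$ gives $G=m$ in the even case and $G=(m^2-1-3v^2)/(3m)$ in the odd case. These are positive for $v<1$ in the relevant ranges of $m$. Integrating $dN/dm$ from $m$ to $m+1$ completes the proof. Q.E.D.

## 4. MIXTURE ERROR MODEL

Now let

$$K(d)=\sum_{r=1}^Rc_re^{-\lambda_rd},\qquad c_r>0,\qquad 0<\lambda_1<\dots<\lambda_R\le\infty.\tag{8}$$

The inverse covariance matrix is generally no longer tridiagonal. In its place we use the classical description of the norm for a sum of kernels (Aronszajn 1950). If $f=\sum_rg_r$, then

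$$\|f\|_m^2\le\sum_rc_r^{-1}\|g_r\|_{\lambda_r,m}^2,\tag{9}$$

with equality if the vector $c_r^{-1}\Sigma_{\lambda_r}^{-1}g_r$ is the same for all $r$. That common vector is then $\Sigma^{-1}f$. To verify (9), take $w=\Sigma^{-1}f$ and sum the inequalities

$$2w'g_r-c_r\,w'\Sigma_{\lambda_r}w\le c_r^{-1}\|g_r\|^2_{\lambda_r,m}.$$

We will construct a decomposition that attains equality on $D_{m+1}$, remains valid on all of $[0,1]$, and has exactly the signs required by Lemma 1. The positivity step is a discrete counterpart of the continuous-time result of Schied and Strehle (2018), here also covering odd functions and forecasts.

**Lemma 2:** Let $K$ have the form (8), let $m$ be admissible, and let

$$f=\alpha u_0+\sum_{r=1}^R\frac{c_rz_r}{1+y_{\lambda_r}}\,u_{\lambda_r},\qquad \alpha\ge0,\quad z_1\ge\dots\ge z_R.$$

Then $\|f\|_{m+1}\ge\|f\|_m$, with strict inequality if $\alpha>0$.

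**Proof:** We construct the decomposition, determine its signs, and then change the grid. Every $\tau$, $x$, $\varphi$ and $A$ in this proof refers to $D_{m+1}$. We abbreviate $\tau_r=\tau_{\lambda_r}$ and $x_r=x_{\lambda_r}$.

*Construction.* The function

$$F(x)=\sum_r\frac{c_r\tau_r}{x_r-x}$$

increases from $-\infty$ to $\infty$ between consecutive poles. It therefore has a zero $\xi_k\in(x_k,x_{k+1})$ for each $1\le k<R$. Write $\xi_k=x_{\mu_k}$, where $\lambda_k<\mu_k<\lambda_{k+1}$. Also set $\mu_0=\xi_0=0$ and $b_0=\alpha/F(0)\ge0$. For coefficients $b_1,\dots,b_{R-1}$ to be chosen, define

$$g_r=\frac{c_rz_r}{1+y_{\lambda_r}}u_{\lambda_r}+\sum_{k=0}^{R-1}\gamma_{rk}u_{\mu_k},\qquad \gamma_{rk}=\frac{c_r\tau_rb_k}{x_r-\xi_k}.\tag{10}$$

Since $\sum_r\gamma_{rk}=b_kF(\xi_k)$, we have $\sum_rg_r=f$ on all of $[0,1]$. By (5) and (6), for $g$ of the chosen parity,

$$c_r^{-1}\langle g_r,g\rangle_{\lambda_r,m+1}=\sum_{k=0}^{R-1}b_kA(u_{\mu_k},g)+e_r\,g(0),\qquad e_r=z_r+\sum_{k=0}^{R-1}b_k\frac{\tau_r+\varphi_{\mu_k}}{x_r-\xi_k}.$$

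For $g$ of the opposite parity the inner product is zero. So (9) is an equality on $D_{m+1}$ provided that $e_r$ does not depend on $r$. This is automatic when $R=1$.

*Signs.* For a sequence $s=(s_r)$ and $1\le j<R$, define

$$L_j(s)=\sum_r\frac{c_r\tau_r\,s_r}{x_r-\xi_j}.$$

These functionals have three properties.

(a) Their common kernel consists of the constant sequences. They annihilate constants because $F(\xi_j)=0$, and they are linearly independent because a Cauchy matrix has full rank.

(b) If $s$ is nonincreasing, then $L_j(s)\le0$. Indeed, after subtracting the constant $s_j$, every summand is nonpositive.

(c) If $1\le k<R$ and $k\ne j$, then

$$L_j\Big(\frac1{x_r-\xi_k}\Big)=\frac{F(\xi_j)-F(\xi_k)}{\xi_j-\xi_k}=0.$$

By (a), the sequence $e_r$ is constant exactly when $b=(b_1,\dots,b_{R-1})'$ solves $Hb=\eta$, where

$$H_{jk}=L_j\Big(\frac{\tau_r+\varphi_{\mu_k}}{x_r-\xi_k}\Big),\qquad \eta_j=-L_j\Big(z_r+\frac{b_0}{\tau_r}+\frac{b_0\varphi_0}{x_r}\Big).$$

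Property (b) gives $\eta_j\ge0$. Property (c) gives

$$H_{jk}=\sum_r\frac{c_rx_r}{(x_r-\xi_j)(x_r-\xi_k)}+\mathbf 1_{\{j=k\}}\,\varphi_{\mu_k}F'(\xi_k).$$

This is the Gram matrix of linearly independent vectors plus a nonnegative diagonal matrix. Hence $H$ is positive definite, and the system has a unique solution $b$. Moreover,

$$\frac{\tau_r+\varphi_{\mu_k}}{x_r-\xi_k}=\frac1{\tau_r+\sqrt{\xi_k}}+\frac{\sqrt{\xi_k}+\varphi_{\mu_k}}{x_r-\xi_k},$$

so (b) and (c) show that $H_{jk}\le0$ for $j\ne k$. Split $b=b_+-b_-$ into its positive and negative parts. Then

$$0\le b_-'\eta=b_-'Hb_+-b_-'Hb_-\le-b_-'Hb_-,$$

which forces $b_-=0$. Thus every $b_k$ is nonnegative, and each $\gamma_{rk}$ either vanishes or has the sign of $\lambda_r-\mu_k$.

*Change of grid.* Keep the functions $g_r$ fixed. By (6), inner products involving $u_{\lambda_r}$ do not depend on the grid, so

$$\|g_r\|^2_{\lambda_r,m+1}-\|g_r\|^2_{\lambda_r,m}=\sum_{k,l}\gamma_{rk}\gamma_{rl}\big[\langle u_{\mu_k},u_{\mu_l}\rangle_{\lambda_r,m+1}-\langle u_{\mu_k},u_{\mu_l}\rangle_{\lambda_r,m}\big].$$

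By Lemma 1 every summand is nonnegative, and the summand $k=l=0$ is positive if $\alpha>0$. Consequently,

$$\|f\|_m^2\le\sum_rc_r^{-1}\|g_r\|^2_{\lambda_r,m}\le\sum_rc_r^{-1}\|g_r\|^2_{\lambda_r,m+1}=\|f\|^2_{m+1},$$

and the second inequality is strict if $\alpha>0$. Q.E.D.

## 5. INTERCEPT and SLOPE MODEL

### *5.1 Estimation*

**Theorem 1:** Let $K$ be completely monotone. Then $E_{n+1}>E_n$ for all $n\ge2$, and $O_2=O_3<O_4<\cdots$. Consequently:

(i) $V_n-V_{n+1}$ is positive semidefinite for $n=2$ and positive definite for every $n\ge3$.

(ii) In the intercept only and slope only models, the variance of the BLUE is strictly decreasing in $n\ge2$.

**Proof:** Fix $m=n-1$, and suppose first that $W(\{0\})=0$. The comparison of $D_m$ with $D_{m+1}$ involves $K$ at only finitely many lags $d_1,\dots,d_J$. Up to a positive factor, the vector $(K(d_j))_j$ is the mean of the bounded random vector $(e^{-\Lambda d_j})_j$, where $\Lambda$ has law proportional to $W$.

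The mean of a bounded random vector in $\mathbb R^J$ lies in the convex hull of its range. Hence some covariance of the form (8) agrees with $K$ exactly at these lags. Apply Lemma 2 to it with $\alpha=1$ and all $z_r=0$, once in each parity. Together with (3), this proves the claims about $E_n$ and $O_n$.

An atom of mass $c$ at $\lambda=0$ adds $c\mathbf 1\mathbf 1'$ to $\Sigma$. This leaves $O_n$ unchanged and adds $c$ to $1/E_n$, so the claims persist. Parts (i) and (ii) follow from (2) and the two variance formulas preceding it. Q.E.D.

### *5.2 Forecasting*

Let $M_n(t^*)$ be the mean squared error of the best linear unbiased predictor of $Y(t^*)$. Inside the window it need not be monotone, since $M_n(1/2)$ vanishes exactly when $n$ is odd. Outside the window it is monotone.

**Theorem 2:** Let $K$ be completely monotone and $t^*\notin[0,1]$. If the mean is known, then $M_n(t^*)$ is nonincreasing in $n\ge2$. In the intercept only model and in the full model (1), it is strictly decreasing in $n\ge2$.

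**Proof:** By reflection, assume $t^*=-\delta$ with $\delta>0$.

When the model has an unknown intercept, the prediction weights sum to one, so an atom of $W$ at zero has no effect. When the mean is known, we may move that atom to a small positive rate and pass to the limit in the weak inequality. The convex hull argument of Theorem 1, with the forecast lags included, then allows us to assume (8).

Use superscripts $+$ and $-$ for the even and odd cases. A direct calculation gives

$$e^{-\lambda t}=\frac{u_\lambda^+(t)}{1+y^+_\lambda}+\frac{u_\lambda^-(t)}{1+y^-_\lambda}.$$

The even and odd parts of $\kappa(t)=Cov(Y(t^*),Y(t))$ are therefore

$$\kappa^\pm=\sum_r\frac{c_rz_r}{1+y^\pm_{\lambda_r}}u^\pm_{\lambda_r},\qquad z_r=e^{-\lambda_r\delta},\qquad 1>z_1\ge\dots\ge z_R\ge0.$$

The regressors $u_0^+=1$ and $u_0^-=1-2t$ take the values $\theta^+=1$ and $\theta^-=1+2\delta$ at $t^*$. They are orthogonal, so the usual kriging formula (Cressie 1993) reads

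$$M_n(t^*)=K(0)-\sum_\pm\|\kappa^\pm\|_m^2+\sum_\pm\frac{(\theta^\pm-\langle\kappa^\pm,u_0^\pm\rangle_m)^2}{\|u_0^\pm\|_m^2},$$

where the last sum includes only the regressors with unknown coefficients. Equivalently, $M_n(t^*)=K(0)+Q_m^++Q_m^-$, with

$$Q_m^\pm=\max_\alpha\big\{2\alpha\theta^\pm-\|\kappa^\pm+\alpha u_0^\pm\|_m^2\big\}.\tag{11}$$

Here $\alpha$ ranges over $\mathbb R$ if the corresponding coefficient is unknown, and $\alpha=0$ otherwise.

Fix a parity and drop the superscript. In the odd case with $m=1$, (3) gives $Q_2=Q_1$, so assume that $m$ is admissible. We claim that the unrestricted maximizer on $D_{m+1}$ is positive. Since $\theta\ge1$, it suffices to show that $\langle\kappa,u_0\rangle_{m+1}<1$.

Let $g_r$ and $b_k\ge0$ be the quantities constructed in Lemma 2 for the function $f=u_0$. On $D_{m+1}$ we have $\Sigma^{-1}u_0=c_r^{-1}\Sigma_{\lambda_r}^{-1}g_r$ for every $r$. Using (6), (10) and property (b),

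$$\langle\kappa,u_0\rangle_{m+1}=\sum_rz_r\,g_r(0)=b_0\sum_r\frac{c_r\tau_rz_r}{x_r}+\sum_{j\ge1}b_jL_j(z)\le z_1b_0F(0)=z_1<1.$$

This proves the claim. Thus the maximizer $\alpha$ in (11) on $D_{m+1}$ is always nonnegative, and Lemma 2 applies to $\kappa+\alpha u_0$:

$$Q_{m+1}=2\alpha\theta-\|\kappa+\alpha u_0\|_{m+1}^2\le2\alpha\theta-\|\kappa+\alpha u_0\|_m^2\le Q_m.$$

If the intercept is unknown, then $\alpha>0$ in the even case and the first inequality is strict. Adding the two parities proves the theorem. Q.E.D.

The conclusions for $Var(\hat\beta_1)$ in the full model, and for both forecasts with an unknown intercept, also hold when $\varepsilon$ is a fractional Brownian motion with Hurst index $a/2<1/2$. These quantities are minimal variances of contrasts, so they depend only on finitely many values of the variogram

$$d^{\,a}=C_a\int_0^\infty(1-e^{-\lambda d})\lambda^{-1-a}\,d\lambda.$$

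Apply the convex hull argument to the bounded functions $(1-e^{-\lambda d_j})/(1-e^{-\lambda})$ and the finite measure $(1-e^{-\lambda})\lambda^{-1-a}d\lambda$. It produces a covariance (8) whose variogram has the same values.

### *5.3 Other covariances and trends*

The last theorem confirms the pattern in Table 1. It also shows that Theorem 1 does not extend to polynomial trends of higher degree.

**Theorem 3:** (i) For the convex covariance $K(d)=\max(0,1-2d)$ and the intercept only model, the variance of the BLUE equals $1/3$ for every odd $n\ge3$ and exceeds $1/3$ for every even $n$.

(ii) Let $K$ be any continuous, completely monotone covariance, and consider polynomial regression of degree $p\ge2$. Then the BLUE of some linear combination of the coefficients has strictly larger variance with $p+2$ observations than with $p+1$.

**Proof:** (i) The average $\bar Y=[Y(0)+Y(\frac12)+Y(1)]/3$ has covariance $1/3$ with every $Y(t)$, $0\le t\le1$. Any linear unbiased estimator $Z$ therefore satisfies

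$$Var(Z)=\tfrac13+Var(Z-\bar Y).$$

This covariance has a spectral density that is positive almost everywhere, so its matrices at distinct points are positive definite. The last term thus vanishes only when $Z$ has the same weights as $\bar Y$. This is possible exactly when $1/2\in D_{n-1}$.

(ii) For a function $f$, put

$$\tilde f(t)=f(t)-aK(t)-bK(1-t),$$

with $a$ and $b$ chosen so that $\tilde f(0)=\tilde f(1)=0$. In every $\langle\cdot,\cdot\rangle_m$, the functions $K(t)$ and $K(1-t)$ represent evaluation at $0$ and at $1$. Hence

$$\|f\|_m^2=\|f\|_1^2+\|\tilde f\|_m^2.$$

The map $f\mapsto\tilde f$ is linear and $D_{p+1}$ has $p$ interior points. So there is a nonzero polynomial $f$ of degree at most $p$ for which $\tilde f$ vanishes on $D_{p+1}$.

Suppose that $\tilde f(1/p)=0$ as well. Then $\tilde f$ has $p+3$ distinct zeros, and by Rolle's theorem $\tilde f^{(p+1)}$ has two zeros in $(0,1)$. The function $|K^{(p+1)}|$ is positive and strictly decreasing, so the ratio $K^{(p+1)}(t)/K^{(p+1)}(1-t)$ is strictly monotone. Two zeros therefore force $a=b=0$. But then $f=\tilde f$ has $p+3$ zeros, a contradiction.

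It follows that $\|f\|_p>\|f\|_1=\|f\|_{p+1}$. The information matrix on $D_{p+1}$ therefore does not dominate that on $D_p$. Matrix inversion reverses the Loewner order, which gives the claim. Q.E.D.

## 6. CONCLUSION

The decrease in variance that Natoli et al. (2024) observed for one OU process holds at every sample size for all completely monotone covariances. It covers every linear combination of the intercept and slope, and it extends to forecasts outside the observation window. Within this class, once an equally spaced design meets a precision target, every larger equally spaced design meets it too. The required sample size is then a single threshold that can be found by bisection. Theorem 3 shows that this guarantee can fail for other covariances and for curved trends.

Our results assume a known covariance, and they concern the sign of each gain. We have not proved that successive gains shrink, which would be diminishing returns in the strict sense. Because $O_2=O_3<O_4$, this already fails for the slope at the first step. Whether $1/E_n$ is convex on $n\ge2$, and $1/O_n$ is convex on $n\ge3$, for every completely monotone covariance remains open.
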